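# On the Price of Linear Policies in Robust Adversarial Reinforcement Learning: A Sharp $\sqrt{m\log m}$ Law for Partially Observed Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust adversarial reinforcement learning (RARL) is usually run with nonlinear policies and with adversaries whose forces are bounded. Its linear quadratic (LQ) theory uses linear policies and an adversary that pays for its energy. We determine the order of the worst-case loss caused by this substitution under partial observation. The plant is known, stabilizable and detectable, its disturbance-to-measurement map has no zeros on the unit circle, and its initial state is uncertain. The cost is the long-run average of a positive definite quadratic form. Each of $m$ adversaries chooses its force from a Euclidean ball at every step. We prove: i) the energy-penalized game, with one suitably chosen price per adversary, yields a robustly stabilizing linear controller within a factor $O(\sqrt{m\log(2m)})$ of the best nonlinear, randomized, history-dependent policy; and ii) on some plants, every affine policy loses a factor $\Omega(\sqrt{m\log(2m)})$. The constants are absolute: they do not depend on any dimension, time constant or stability margin.

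## 1 Introduction

RARL [2] represents the mismatch between a simulator and reality by adversaries that push on the system during training. Zhang, Hu and Başar [1] studied this scheme on LQ systems. They identified a robust stability condition, equivalent to an $\mathcal H_\infty$ bound, and gave a policy gradient method that preserves it and converges.

Their game differs from the one that is usually played. Its adversary may apply any force at a quadratic price, and its protagonist observes the state. Linear policies are then optimal. In practice, each force has its own hard limit, sensors can be attacked, and the policy may be a recurrent network. The LQ model is a useful baseline only to the extent that its solution remains good in that game. This leads to our question: *how much better than a robustly stabilizing linear controller can an arbitrary policy be against bounded adversaries?*

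We answer this question up to an absolute constant, for long-run average cost and under the regularity conditions of Assumption 2.1. Our contributions are as follows.

- We exhibit two ways in which a nonlinear policy exploits hard limits. The first gains a factor of order $\sqrt m$ with $O(m)$ states and one sensor. The second uses widely separated time scales and gains a factor of order $\sqrt{m\log m}$ (§3).
- We prove that no policy gains more than $O(\sqrt{m\log(2m)})$ over the energy-penalized design, on any such plant (§4).
- To prove this, we turn infeasibility of the robust stability condition into a random attack that respects every hard limit and works against every policy.

The results compare optimal performance on a known plant. They make no claim about the convergence of a learning algorithm.

**Related work.** Minimax control with bounded disturbances goes back to [3, 4]. Nonlinear controllers do not improve the induced $\ell_2$ gain [5], but they can improve the peak-to-peak gain [6]. Affine policies are optimal in certain scalar problems [7] and in certain distributionally robust LQ problems [11]. A square-root gap is known for two-stage robust linear programs, in terms of the number of constraints [8]. Numerical suboptimality bounds for individual control problems are developed in [9, 10].

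The closest guarantees we know are [12, 13]. Kotsalis, Lan and Nemirovski [12] design finite-horizon affine output feedback under $K$ ellipsoidal constraints. They lose a factor $O(\log K)$ relative to the best *affine* policy. Juditsky and Nemirovski [13] compare linear with arbitrary estimators in a static Gaussian observation model, again with a logarithmic loss. In our game $K$ grows with the horizon, so factors of this kind give no long-run guarantee.

We borrow from [13] the idea of building a Gaussian prior from a dual solution. We also use four-block duality [16], the reproducing kernel thesis for Hankel operators [17, 18], small-ball estimates by chaining [19, 23], Gaussian transport [20], and a predictor from online learning [22].

## 2 Preliminaries

### 2.1 LQ RARL with Bounded Forces

Consider

$$x_{t+1}=Ax_t+Bu_t+Cw_t,\qquad y_t=Hx_t,\qquad z_t=\big(Q^{1/2}x_t,\ (R^u)^{1/2}u_t\big), \tag{2.1}$$

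with $x_t\in\mathbb R^d$. The disturbance $w_t=(w_t^1,\dots,w_t^m)$ has one block, of arbitrary dimension, for each adversary. An attack $(x_0,w)$ is *admissible* if $|x_0|\le1$ and $|w^i_t|\le1$ for all $i$ and $t$. Here $|\cdot|$ is the Euclidean norm. Scalar blocks give the usual box of actions. A sensor attack is modeled by a state that copies a block of $w$.

**Assumption 2.1.** The matrices $Q$ and $R^u$ are positive definite, $(A,B)$ is stabilizable, and $(A,H)$ is detectable. The matrix $\begin{bmatrix}A-\zeta I&C\\H&0\end{bmatrix}$ has constant rank on $|\zeta|=1$.

The rank condition holds automatically when $H=I$.

A *policy* $\pi$ chooses $u_t$ as a Borel function of $y_0,\dots,y_t$ and a private random seed. Define

$$\mathcal C_T(\pi)=\sup_{\text{admissible }(x_0,w)}\frac1T\,\mathbb E\sum_{t=0}^{T-1}|z_t|^2,\qquad V=\liminf_{T\to\infty}\ \inf_\pi\mathcal C_T(\pi).$$

Define $V_{\rm aff}$ in the same way using deterministic affine policies. These may be time-varying and may use the whole history.

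### 2.2 The Penalized Game and Robust Stability

Given prices $\lambda_1,\dots,\lambda_m>0$, put $\Lambda=\operatorname{diag}(\lambda_1I,\dots,\lambda_mI)$ and $|w|_\Lambda^2=\sum_i\lambda_i|w^i|^2$. The game of [1] with $R^w=\Lambda$ has stage cost $|z_t|^2-|w_t|_\Lambda^2$.

**Definition 2.2** (Robust Stability). A finite-order linear time-invariant controller is *robustly stabilizing at prices $\lambda$* if it is internally stabilizing and its closed-loop map $G:w\mapsto z$ satisfies $\|G\Lambda^{-1/2}\|_\infty<1$. Let $S$ be the infimum of $\sum_i\lambda_i$ over the prices at which such a controller exists.

For static state feedback, this is the condition of [1, Definition 3.3 and Lemma 5.2].

Under such a controller, the forced response to an admissible attack has energy at most $T\sum_i\lambda_i$ up to time $T$. The free response has bounded energy. Hence $\limsup_T\mathcal C_T\le\sum_i\lambda_i$, and

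$$V\le V_{\rm aff}\le S<\infty. \tag{2.2}$$

**Remark 2.3** (Computation). The prices enter the standard $\mathcal H_\infty$ synthesis inequalities [14] linearly. Thus $S$ is the value of one semidefinite program, and controllers of order $d$ suffice. Our proofs do not use this fact.

## 3 Performance Issues of Linear Policies

All adversaries in this section are scalar.

### 3.1 Issue due to Many Frequencies

**Thought Experiment.** Suppose $n$ oscillations, each of amplitude $n^{-1/2}$, reach one sensor. Their total power is of order one, so a sensor adversary with a unit *power* budget can hide them all. An adversary with a unit *amplitude* limit cannot, because the phases eventually align. A nonlinear policy can use these rare moments.

**Example 3.1.** Let $\omega_1,\dots,\omega_n,2\pi$ be rationally independent, and let $0<\rho<1$. For $j=1,\dots,n$, take complex states $q_j,\epsilon_j$ and a complex control $u^j$, each regarded as two real coordinates. Set

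$$q_j(t+1)=\rho e^{\mathrm i\omega_j}q_j(t)+(1-\rho)w^j_t,\qquad \epsilon_j(t+1)=q_j(t)-u^j_t,$$

$$\nu(t+1)=w_t^0,\qquad y_t=\nu(t)+n^{-1/2}\sum_j\operatorname{Re}q_j(t).$$

The stage cost is $\sum_j|\epsilon_j|^2+\eta(|x|^2+|u|^2)$. There are $m=n+1$ adversaries and $4n+1$ real states.

**Proposition 3.2.** For $\rho$ close enough to $1$ and $\eta>0$ small enough, Example 3.1 satisfies Assumption 2.1, and

$$V_{\rm aff}\ge \frac n{2\pi},\qquad V\le13\sqrt n .$$

### 3.2 Issue due to Many Time Scales

We gain a further factor by making predictable attacks useless. An unpredictable signal must pass through many patterns, and some of those patterns are expensive to hide.

**Example 3.3.** Fix $k\ge1$, and put $n=2^k$, $a=(nk)^{-1/2}$ and $\delta=n^{-3}/20$. Set $L_0=W_0=0$. For $j=1,\dots,n$, define

$$N_j=1+\lceil 2nkW_{j-1}/\delta\rceil,\qquad L_j=(k+1)N_j,\qquad W_j=L_j+\lceil3L_j/\delta^2\rceil. \tag{3.1}$$

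There are $m=2n$ adversaries: $w^j$ for $1\le j\le n$, and $w^\sigma$ for $\sigma\in\{\pm1\}^k$. Put $\nu_\sigma(t)=w^\sigma_{t-1}$ and

$$f_j(t)=\frac1{N_j}\sum_{r=1}^{N_j}w^j_{t-r},\qquad F_j(t)=\big(f_j(t-(k-1)N_j),\dots,f_j(t-N_j),f_j(t)\big).$$

At time $t$, the protagonist observes

$$y_\sigma(t)=\nu_\sigma(t)+a\sum_j\langle\sigma,F_j(t)\rangle\quad\text{for all }\sigma,\qquad w^j_{t-L_j-1}\quad\text{for all }j.$$

Its tracking errors are $\epsilon_j(t+1)=f_j(t-kN_j)-u^j_t$. The state consists of the $\epsilon_j$, the $\nu_\sigma$, and the last $L_j+1$ values of each $w^j$. The stage cost is $\sum_j\epsilon_j^2+\eta(|x|^2+|u|^2)$.

**Theorem 3.4.** For $\eta>0$ small enough, Example 3.3 satisfies Assumption 2.1, and

$$V_{\rm aff}\ge\frac n{3\pi},\qquad V\le5\sqrt{n/k}.$$

The ratio is therefore at least $\sqrt{n\log_2n}/(15\pi)$. The nonlinear policy compares running minima of the sensors over successive time scales. The difference between two successive minima bounds the prediction error at one scale, and these differences telescope. The proofs for this section are in §B.1 and §B.2.

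## 4 A Matching Guarantee

### 4.1 Main Result

**Theorem 4.1.** There is an absolute constant $c$ such that every plant satisfying Assumption 2.1 has

$$V\le V_{\rm aff}\le S\le c\sqrt{m\log(2m)}\;V .$$

**Corollary 4.2** (Sharp Law). Over all plants with $m$ adversaries that satisfy Assumption 2.1 and have $V>0$, the suprema of $V_{\rm aff}/V$ and of $S/V$ are both $\Theta(\sqrt{m\log(2m)})$. The same holds if all adversaries are required to be scalar.

For $m\ge4$, the lower bound follows from Theorem 3.4 with the largest $k$ such that $2^{k+1}\le m$. The unused adversaries receive zero columns in $C$, and $V>0$ by Theorem 4.1. For $m<4$, use (2.2).

To prove Theorem 4.1, we construct an admissible attack in three steps. The lemmas below are proved in §A.3 and §B.3–§B.5, and are combined in §B.6.

### 4.2 Hidden Attacks with One Time Scale

Choose $K_c,K_o$ such that $A-BK_c$ and $A-K_oH$ are stable. Alongside any policy, run the observer

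$$\hat x_{t+1}=A\hat x_t+Bu_t+K_o\iota_t,\qquad \iota_t=y_t-H\hat x_t,\qquad \hat x_0=0.$$

With $v_t=u_t+K_c\hat x_t$ and $\tilde x=x-\hat x$, the system becomes

$$\tilde x_{t+1}=(A-K_oH)\tilde x_t+Cw_t,\qquad \iota_t=H\tilde x_t,\qquad \hat x_{t+1}=(A-BK_c)\hat x_t+Bv_t+K_o\iota_t. \tag{4.1}$$

By induction, $v_t$ is a function of $\iota_0,\dots,\iota_t$ and the seed. On $\ell^2(\mathbb Z)$, equations (4.1) define stable causal maps

$$z=G_1w+G_2v,\qquad \iota=G_3w.$$

The closed loops of internally stabilizing linear controllers are exactly the maps $G_1+G_2\Theta G_3$ with $\Theta$ stable, causal and real-rational [15].

We identify a sequence $\phi$ with the function $\hat\phi(\zeta)=\sum_t\phi_t\zeta^t$ on the unit circle. Sequences vanishing at negative times then form the Hardy space $H^2$. We write $\|\cdot\|$ for the $\ell^2$ norm and $\|\phi\|_\Lambda=\|\Lambda^{1/2}\phi\|$.

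Call a possibly complex $\phi\in\ell^2(\mathbb Z)$ *hidden* if $G_3\phi\in H^2$. Such an attack is invisible before time zero. Its *damage* is

$$D(\phi)=\inf_{v\in H^2}\|G_1\phi+G_2v\|^2 .$$

The next lemma is the classical four-block formula in this notation.

**Lemma 4.3.** For all positive prices,

$$\inf_\Theta\|(G_1+G_2\Theta G_3)\Lambda^{-1/2}\|_\infty^2=\sup\{D(\phi):\phi\text{ hidden},\ \|\phi\|_\Lambda\le1\}.$$

Theorem 4.1 is trivial if $S=0$. Otherwise, scale $Q$ and $R^u$ by a common factor so that $S=m$. Take feasible prices of total at most $2m$, and add $1$ to each. This gives prices $\lambda^0$ and a closed loop $G_0=G_1+G_2\Theta_0G_3$ with

$$\lambda^0_i\ge1,\qquad\sum_i\lambda_i^0\le3m,\qquad\|G_0\Lambda_0^{-1/2}\|_\infty\le1. \tag{4.2}$$

For $|\alpha|<1$, let $k_\alpha(\zeta)=\sqrt{1-|\alpha|^2}/(1-\bar\alpha\zeta)$. Then $|k_\alpha|^2$ is the Poisson kernel, and $\|k_\alpha\|=1$.

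**Definition 4.4** (Atom). An *atom* is a hidden sequence $\phi$ such that $D(\operatorname{Re}\phi)\ge1/100$ and, for some $|\alpha|<1$,

$$|\hat\phi(\zeta)|_{\Lambda_0}\le|k_\alpha(\zeta)|\quad\text{for almost every }\zeta.$$

The real part is taken in the time domain. The *load* of $\phi$ on adversary $i$ is $p_i(\phi)=\|\phi^i\|^2$.

An atom has the single time scale $1/(1-|\alpha|)$. By (4.2), its loads sum to at most $1$.

**Lemma 4.5.** There is a finitely supported probability distribution on atoms with $\mathbb E\,p_i(\phi)\le2/m$ for every $i$.

### 4.3 Combining Atoms

Put $\beta(p)=\sqrt{p\log(e/p)}$ for $0<p\le1$, and $\beta(0)=0$. We will show that a load $p$ can be carried with amplitude $O(\beta(p))$. Amplitudes add when attacks are superposed, which limits the number of atoms we can use.

**Lemma 4.6.** There are atoms $\phi_1,\dots,\phi_N$, not necessarily distinct, such that

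$$N\ge\sqrt{\frac m{2\log(2m)}},\qquad \sum_{j=1}^N\beta\big(p_i(\phi_j)\big)\le43\quad\text{for every }i.$$

### 4.4 Bounding an Attack without Revealing It

Driving an atom with white noise gives a persistent attack, but not a bounded one. Clipping that attack could reveal future noise through the sensors. We instead modify the driving noise, causally and only slightly.

Let $\xi=(\xi_0,\dots,\xi_{T-1})$ be standard Gaussian. Finite sequences are extended by zero, and $*$ denotes convolution. Let

$$X(w)=\sum_{t<0}(A-K_oH)^{-t-1}Cw_t$$

be the observer error at time zero produced by the past of $w$.

**Lemma 4.7** (Causal Shaping). There is an absolute constant $c_0\ge1$ with the following property. Let $\phi$ be an atom, let $g=\operatorname{Re}\phi$, and let $\varepsilon>0$. For all large $T$, there is a random vector $\tilde\xi\in\mathbb R^T$, with $\tilde\xi_t$ a function of $\xi_0,\dots,\xi_t$, such that:

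(a) $|(g*\tilde\xi)^i_t|\le c_0\,\beta(p_i(\phi))$ almost surely, for all $i$ and $0\le t<T$;

(b) $|X(g*\tilde\xi)|\le\varepsilon$ almost surely;

(c) $\mathbb E\|G_0(g*(\tilde\xi-\xi))\|^2\le T/400$, and $\mathbb E|\tilde\xi|^2=O(T)$.

Superposing independent shaped attacks for the $N$ atoms forces every policy to pay $\Omega(N)$ per step. Since $S=m$, this gives Theorem 4.1.

## 5 Concluding Remarks

Under Assumption 2.1, the robust stability condition of [1], extended to output feedback and used with optimized prices, determines the long-run value of the bounded-force game within a factor $O(\sqrt{m\log(2m)})$. No affine design has a guarantee of smaller order. For a fixed number of adversaries, a richer policy class can therefore gain only a bounded factor, however complex the plant is.

We have not optimized the constant $c$, which is large. Both examples rely on very long episodes, and Example 3.3 has a very large state. It remains open whether the order $\sqrt{m\log m}$ is attained with polynomially many states, and whether policy gradient methods can find policies like those of §3.

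# Supplementary Materials

## A Detailed Background

### A.1 Results Used

Let $P_-$ denote the projection onto negative times.

**Fact A.1** (Four-Block Formula [16]). For a bounded $2\times2$ block matrix function $R$ on the circle, $\inf_{Y\in H^\infty}\|R+\operatorname{diag}(Y,0)\|_\infty$ equals the norm of the operator $\operatorname{diag}(P_-,I)R$ on $H^2\oplus L^2$.

**Fact A.2** ([18, Theorem 1.1]). For a bounded vector-valued function $b$ and a scalar $f\in H^2$,

$$\|P_-(bf)\|^2\le4e\,\|f\|^2\sup_{|\alpha|<1}\|P_-(bk_\alpha)\|^2.$$

**Fact A.3** (Gaussian Correlation [19]). Under a centered Gaussian measure on $\mathbb R^T$, finitely many closed, convex, origin-symmetric sets satisfy $\mathbb P(\bigcap_l\mathcal E_l)\ge\prod_l\mathbb P(\mathcal E_l)$.

**Fact A.4** ([20]). If a nondecreasing map $\mathsf T$ sends $\xi\sim\mathcal N(0,1)$ to the law $\mu$, then $\mathbb E(\mathsf T(\xi)-\xi)^2\le2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,1))$.

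**Fact A.5** ([21]). If $M,\Sigma\succeq0$ and every diagonal entry of $\Sigma$ is at most $1$, then $\max_{\|w\|_\infty\le1}w^\top Mw\ge\frac2\pi\operatorname{Tr}(M\Sigma)$.

### A.2 A Lower Bound for Affine Policies

Suppose the adversaries are scalar and $x_0=0$. An affine policy gives $z=z^0+\mathcal Lw$ on $[0,T)$, where $\mathcal L$ is the closed loop under the linear part of the policy. That linear part applies zero control as long as all observations have been zero.

Let the real sequences $\phi_l$ satisfy $\sum_l|\phi^i_{l,t}|^2\le b$ for all $i,t$. We have $\max_\pm|z^0\pm\mathcal Lw|^2\ge|\mathcal Lw|^2$. Fact A.5 with $\Sigma=b^{-1}\sum_l\phi_l\phi_l^\top$ therefore gives

$$T\,\mathcal C_T\ge\frac2{\pi b}\sum_l|\mathcal L\phi_l|^2. \tag{A.1}$$

### A.3 Proof of Lemma 4.3

The map $G_2$ has a constant left inverse, because $v=u+K_cx$ when $w=0$. By Assumption 2.1, $G_3$ has constant rank on the circle. Rational inner-outer factorization [15] gives

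$$G_2=UO,\qquad G_3\Lambda^{-1/2}=O'W.$$

All factors are stable, $U^*U=I$, $WW^*=I$, $O$ has a stable inverse, and $O'$ has a stable left inverse. Thus $Y=O\Theta O'$ ranges over all stable real-rational matrices of its size.

Complete $U$ and $W$ to real-rational unitary matrices $\bar U$ and $\bar W$, and put $R=\bar U^*G_1\Lambda^{-1/2}\bar W^*$. The left side of the lemma is $\inf_Y\|R+\operatorname{diag}(Y,0)\|^2_\infty$. Allowing all $Y\in H^\infty$ does not change this infimum. Indeed, $R$ is continuous with real Fourier coefficients, so we may take Fejér means of $Y$ and then real parts of its coefficients.

Finally, $\phi=\Lambda^{-1/2}\bar W^*f$ is hidden exactly when $f\in H^2\oplus L^2$. It satisfies $\|\phi\|_\Lambda=\|f\|$ and $D(\phi)=\|\operatorname{diag}(P_-,I)Rf\|^2$. Apply Fact A.1. ∎

## B Proofs

### B.1 Proof of Proposition 3.2

The matrix $A$ is stable, and $w^0$ reaches the only sensor through a pure delay. Hence Assumption 2.1 holds. Every admissible trajectory has $|q_j(t)|\le1$ and $|\nu(t)|\le1$.

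**Affine policies.** Define $\phi_j$ by $w^j_t=\cos(\omega_jt)$ and $w^0_t=-n^{-1/2}\operatorname{Re}q_j(t+1)$, with all other blocks zero. The observation is identically zero. The steady state of $q_j$ has a component of modulus $1/2$ at frequency $\omega_j$, so $|\mathcal L\phi_j|^2\ge T/4-o(T)$. Inequality (A.1) with $b=1$ gives $V_{\rm aff}\ge n/(2\pi)$.

**A nonlinear policy.** By Kronecker's theorem and compactness of the torus, there is an integer $N$ with the following property. For every $\Delta\in\mathbb C^n$, some $0\le l\le N$ satisfies

$$\operatorname{Re}(e^{-\mathrm i\omega_jl}\Delta_j)\ge|\Delta_j|/2\quad\text{for all }j.$$

Choose $\rho$ so that $4nN(1-\rho)\le\sqrt n$.

The policy plays zero before time $N$. At time $t\ge N$, it considers all trajectories of $(q,\nu)$ on $[t-N,t]$ that match the observations and obey the unit bounds on $q_j$, $\nu$ and $w$. It sets $u_t$ equal to the smallest-norm value of $q(t)$ among them.

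Let $\Delta(s)$ be the difference between the true $q(s)$ and a selected trajectory. Then

$$|\Delta_j(s)|\le2,\qquad\Big|\sum_j\operatorname{Re}\Delta_j(s)\Big|\le2\sqrt n,\qquad|\Delta_j(t-l)-e^{-\mathrm i\omega_jl}\Delta_j(t)|\le4N(1-\rho).$$

Choosing $l$ as above gives $\frac12\sum_j|\Delta_j(t)|\le3\sqrt n$. Hence $\sum_j|\epsilon_j(t+1)|^2\le12\sqrt n$. States and controls are bounded, so $V\le13\sqrt n$ for small $\eta$. ∎

### B.2 Proof of Theorem 3.4

For a nonempty compact set $\mathcal P\subset[-1,1]^k$, put $\operatorname{Rad}(\mathcal P)=\mathbb E_\sigma\max_{v\in\mathcal P}\langle\sigma,v\rangle$, with $\sigma$ uniform on $\{\pm1\}^k$. We use a version of the static-experts predictor of [22].

**Lemma B.1.** There are predictions $\hat v_l\in[-1,1]$, depending only on $\mathcal P$ and $v_1,\dots,v_{l-1}$, such that $|v-\hat v|^2\le2\operatorname{Rad}(\mathcal P)$ for every $v\in\mathcal P$.

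*Proof.* For signs $s_1,\dots,s_l$, put

$$\Phi_l(s_1,\dots,s_l)=\mathbb E_\sigma\max_{v'\in\mathcal P}\Big(\sum_{r\le l}s_rv'_r+\sum_{r>l}\sigma_rv'_r\Big).$$

Predict $\hat v_l=\frac12[\Phi_l(s_{<l},1)-\Phi_l(s_{<l},-1)]$, which lies in $[-1,1]$. After seeing $v_l$, choose the sign $s_l$ so that $s_l(v_l-\hat v_l)=|v_l-\hat v_l|$.

Since $\Phi_{l-1}$ is the mean of the two values of $\Phi_l$, we have $\Phi_l-\Phi_{l-1}=s_l\hat v_l$. For $v\in\mathcal P$, it follows that

$$\sum_l|v_l-\hat v_l|=\langle s,v\rangle-\Phi_k(s)+\Phi_0\le\operatorname{Rad}(\mathcal P).$$

Each term on the left is at most $2$, which gives the claim. ∎

In Example 3.3, $A$ is nilpotent. The transfer matrix from $w$ to the observations is square and block triangular, with pure delays on its diagonal. Hence Assumption 2.1 holds.

**Step 1: Affine policies.** For each $j$, define a pulse as follows. Set $w^j_t=1$ for $0\le t<N_j$, and zero otherwise. Set $w^\sigma_{t-1}=-a\langle\sigma,F_j(t)\rangle$ for every $\sigma$. All other blocks are zero.

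The resulting $f_j$ is a triangle of height $1$ on $[0,2N_j]$. Its shifts by multiples of $N_j$ sum to $1$. Therefore $|w^\sigma_t|\le a$, and $w^\sigma$ is supported in $[0,L_j)$.

All observations vanish through time $L_j$. Under the linear part of any affine policy, the pulse thus costs at least

$$\sum_{s=1}^{N_j}(s/N_j)^2\ge N_j/3.$$

Use all shifts of this pulse by multiples of $N_j$ for which this cost is incurred before time $T$. There are $T/N_j-O(1)$ of them. At any time, their squares sum to at most $1$ in block $j$. Summed over all $j$, their squares in block $\sigma$ total at most $n(k+1)a^2\le2$. Inequality (A.1) with $b=2$ gives $V_{\rm aff}\ge n/(3\pi)$.

**Step 2: Running minima.** We now construct the nonlinear policy. It plays zero during a fixed initial period, long enough for all the quantities below to be available. This period contributes $O(1)$ to the total cost.

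For $0\le j\le n$, put $I_j(t)=[t-W_j,t-L_j]$ and

$$h_{j,\sigma}(t)=\min_{s\in I_j(t)}\Big[y_\sigma(s)-a\sum_{i\le j}\langle\sigma,F_i(s)\rangle\Big],\qquad \mu_{j,\sigma}(t)=\min_{s\in I_j(t)}\nu_\sigma(s).$$

The protagonist knows $f_i(s)$ at time $s+L_i$, so it knows $h_{j,\sigma}(t)$ at time $t$.

The bracket equals $\nu_\sigma(s)+a\sum_{i>j}\langle\sigma,F_i(s)\rangle$. Each $f_i$ changes by at most $2/N_i$ per step. For $j<n$, (3.1) gives $2ankW_j/N_{j+1}\le\delta$. Hence, for all $j$,

$$\Big|h_{j,\sigma}(t)-\mu_{j,\sigma}(t)-a\sum_{i>j}\langle\sigma,F_i(t)\rangle\Big|\le\delta. \tag{B.1}$$

**Step 3: New records are rare.** For $j\ge1$, call $t$ *bad for $(j,\sigma)$* if

$$\min_{s\in(t-L_j,t]}\nu_\sigma(s)<\mu_{j,\sigma}(t)-\delta.$$

In any $W_j-L_j$ consecutive times, greedily select bad times $t_1<t_2<\cdots$ with gaps at least $L_j$. Then $(t_l-L_j,t_l]\subset I_j(t_{l+1})$. The minimum of $\nu_\sigma$ over $(t_l-L_j,t_l]$ therefore drops by more than $\delta$ from one selected time to the next.

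Since $|\nu_\sigma|\le1$, at most $3/\delta$ times are selected. The interval thus contains at most $3L_j/\delta\le\delta(W_j-L_j)$ bad times.

Call $t$ *good* if it is bad for no pair $(j,\sigma)$. For every admissible attack, all but $n^2\delta T+O(1)$ times in $[0,T)$ are good.

**Step 4: Telescoping.** At time $t$, the protagonist knows the polytopes

$$\mathcal P_j(t)=\big\{v\in[-1,1]^k:\ a\langle\sigma,v\rangle\le h_{j-1,\sigma}(t)-h_{j,\sigma}(t)+3\delta\ \text{ for all }\sigma\big\}.$$

Suppose $t$ is good. Since $I_{j-1}(t)\subset(t-L_j,t]$, we have $\mu_{j-1,\sigma}(t)\ge\mu_{j,\sigma}(t)-\delta$. Applying (B.1) at $j-1$ and at $j$ shows that $F_j(t)\in\mathcal P_j(t)$.

Moreover, $\mathbb E_\sigma h_{0,\sigma}(t)=\mathbb E_\sigma\nu_\sigma(t)\le1$, and $h_{n,\sigma}(t)=\mu_{n,\sigma}(t)\ge-1$. Therefore

$$\sum_{j=1}^n\operatorname{Rad}(\mathcal P_j(t))\le\frac{\mathbb E_\sigma[h_{0,\sigma}(t)-h_{n,\sigma}(t)]+3n\delta}{a}\le(2+3n\delta)\sqrt{nk}. \tag{B.2}$$

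**Step 5: The policy.** For each $j$ and $t$, run the predictor of Lemma B.1 for $\mathcal P_j(t)$ on the coordinates of $F_j(t)$, oldest first. Predict zero if the polytope is empty. Denote the resulting vector by $\hat F_j(t)$.

The number $f_j(s)$ is a coordinate of $F_j(s+lN_j)$ for $0\le l<k$, so it receives $k$ predictions. Each uses a polytope known before time $s+kN_j$, and values $f_j(s')$ with $s'\le s-N_j$. Those values are known by time $s-N_j+L_j=s+kN_j$. We may therefore set $u^j_{s+kN_j}$ equal to the mean of the $k$ predictions.

By convexity, the total squared tracking error is at most

$$\frac1k\sum_{t<T}\sum_j|F_j(t)-\hat F_j(t)|^2+O(1).$$

By Lemma B.1 and (B.2), a good time contributes at most $(4+6n\delta)\sqrt{n/k}$. Any other time contributes at most $4n$. Uniformly over attacks, the long-run tracking cost is thus at most

$$(4+6n\delta)\sqrt{n/k}+4n^3\delta\le4.5\sqrt{n/k}.$$

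States and controls are bounded, so $V\le5\sqrt{n/k}$ for small $\eta$. ∎

### B.3 Proof of Lemma 4.5

**Step 1: An atom for each price vector.** Let $\mu\in\mathbb R^m_+$ satisfy $\sum_i\mu_i=m$. We find an atom with $\sum_i\mu_ip_i\le1$.

Take $\lambda=\lambda^0+\mu$, whose total is at most $4m$. The infimum in Lemma 4.3 is at least $1/4$. Otherwise a multiple of $\lambda$ with total less than $m=S$ would be feasible. Hence there is a hidden $\phi_*$ with $\|\phi_*\|_\Lambda<1$ and $D(\phi_*)>0.24$.

Let $h$ be a scalar outer function with

$$|h|^2=|\hat\phi_*|_\Lambda^2+1-\|\phi_*\|_\Lambda^2.$$

Then $\|h\|=1$ and $1/h\in H^\infty$. The function $\psi=\hat\phi_*/h$ satisfies $|\psi|_\Lambda\le1$ and $G_3\psi\in H^2$. In particular, every $\psi k_\alpha$ is hidden.

Let $U$ be the inner factor of $G_2$ from §A.3. For scalar $f\in H^2$,

$$D(\psi f)=\|P_-(U^*G_1\psi f)\|^2+\|(I-UU^*)G_1\psi f\|^2 .$$

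Put $D_*=\sup_\alpha D(\psi k_\alpha)$. By Fact A.2, the first term is at most $4eD_*\|f\|^2$. The Poisson integral of $|(I-UU^*)G_1\psi|^2$ is at most $D_*$ throughout the disc, so this function is at most $D_*$ almost everywhere. The second term is therefore at most $D_*\|f\|^2$. Taking $f=h$ gives

$$0.24<(4e+1)D_*\le12D_*.$$

Thus some $\phi=\psi k_\alpha$ has $D(\phi)>1/50$. The plant is real, so $D(\phi)=D(\operatorname{Re}\phi)+D(\operatorname{Im}\phi)$. After multiplying $\phi$ by $\mathrm i$ if necessary, $D(\operatorname{Re}\phi)\ge1/100$.

Since $\lambda\ge\lambda^0$, this $\phi$ is an atom. Since $\lambda\ge\mu$, it satisfies $\sum_i\mu_ip_i\le\|\phi\|_\Lambda^2\le1$.

**Step 2: Separation.** Suppose that the convex hull of the load vectors of atoms misses the open convex set $\{p\in\mathbb R^m:p_i<2/m\text{ for all }i\}$. A separating functional $\mu$ must be nonnegative. Normalize it by $\sum_i\mu_i=m$. Then every atom has $\sum_i\mu_ip_i\ge2$, contradicting Step 1. ∎

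### B.4 Proof of Lemma 4.6

Put $\kappa^2=2\log(2m)/m$ and $N=\lceil1/\kappa\rceil$. Draw $N$ independent atoms from the distribution in Lemma 4.5.

On $[0,1]$, the function $\beta^2$ is concave, increasing and at most $1$. For $m\ge2$, Jensen's inequality gives $\mathbb E\beta(p_i)^2\le\beta(2/m)^2\le\kappa^2$. For $m=1$, the bound $\mathbb E\beta(p_i)^2\le\kappa^2$ holds because $\kappa>1$. In both cases $\mathbb E\beta(p_i)\le\kappa$.

Let $e^\theta=(2m)^{1/4}$. Then

$$\kappa^2e^{2\theta}=\frac{4\log(2m)}{\sqrt{2m}}\le\frac8e<4.$$

Consequently $\kappa e^\theta\le2$ and $N\kappa\le1+\kappa\le3$.

For $b\in[0,1]$, we have $e^{\theta b}\le1+\theta b+b^2e^\theta$. Hence $Y_i=\sum_j\beta(p_i(\phi_j))$ satisfies

$$\mathbb Ee^{\theta Y_i}\le\exp(N\kappa\theta+N\kappa^2e^\theta)\le e^{3\theta+6}.$$

Markov's inequality gives $\mathbb P(Y_i>43)\le e^6(2m)^{-10}<1/(2m)$. A union bound over $i$ finishes the proof. ∎

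### B.5 Proof of Lemma 4.7

Write the parameter of the atom as $\alpha=\rho e^{\mathrm i\omega}$, and put $\tau=1/(1-\rho)$. By (4.2),

$$|\hat\phi|^2\le|k_\alpha|^2\le2\tau,\qquad |G_0\hat\phi|^2\le2\tau. \tag{B.3}$$

**Step 1: Chaining.** Fix a block $i$ with $p=p_i(\phi)>0$; blocks with zero load vanish identically. Put $Y_t=e^{\mathrm i\omega t}(\phi^i*\xi)_t$. Then $\mathbb E|Y_t|^2\le p$. For $s\ge1$, Parseval's identity and (B.3) give

$$\mathbb E|Y_{t+s}-Y_t|^2\le\int|e^{\mathrm i\omega s}\zeta^{-s}-1|^2\,|k_\alpha(\zeta)|^2\,\frac{|d\zeta|}{2\pi}=2(1-\rho^s)\le\frac{2s}\tau .$$

Let $\ell$ be the largest power of two not exceeding $\max(1,p\tau)$, so that $\ell\ge p\tau/2$. We sort vectors into levels.

- Level $0$ consists of the $Y_t$ with $t\in[0,T)$ a multiple of $\ell$.
- For $1\le r\le\log_2\ell$, level $r$ consists of the $Y_t-Y_{t-\ell2^{-r}}$ with $t\in[0,T)$ an odd multiple of $\ell2^{-r}$.

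Level $r$ has at most $2^r\lceil T/\ell\rceil$ vectors, each with second moment at most $2p2^{-r}$. By binary expansion, every $Y_t$ with $0\le t<T$ is a sum of at most one vector from each level.

Put $q=p^2/20000$, and require each level-$r$ vector $Y$ to satisfy

$$|Y|^2\le8p\,2^{-r}(r+1)\log(1/q). \tag{B.4}$$

Since $\log(1/q)\le10\log(e/p)$, these constraints imply

$$|(g*\xi)^i_t|\le|Y_t|\le c_0\beta(p)\quad(0\le t<T),\qquad c_0:=\sqrt{80}\sum_{r\ge0}2^{-r/2}\sqrt{r+1}.$$

**Step 2: Probability of the constraints.** A centered Gaussian vector with $\mathbb E|Y|^2\le b$ satisfies $\mathbb Ee^{|Y|^2/(4b)}\le\sqrt2$ in every dimension. To see this, regard it as a real vector with covariance eigenvalues $b_l$. The expectation equals $\prod_l(1-b_l/(2b))^{-1/2}$, and $\prod_l(1-b_l/(2b))\ge1/2$.

Hence (B.4) fails with probability at most $\sqrt2\,q^{r+1}$. It therefore holds with probability at least $\exp(-3q^{r+1})$. For block $i$, these exponents sum to at most

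$$3\lceil T/\ell\rceil\sum_{r\ge0}2^rq^{r+1}\le6q\lceil T/\ell\rceil\le\frac{12\,p_i\,T}{20000\,\tau}+1.$$

By (B.3), the map $\xi\mapsto X(g*\xi)\in\mathbb R^d$ has norm bounded uniformly in $T$. Thus $\mathbb P(|X(g*\xi)|\le\varepsilon)$ is bounded below by a positive constant independent of $T$.

Let $\mathcal E\subset\mathbb R^T$ be the set on which this last constraint and all the constraints (B.4), for all blocks, hold. Each constraint defines a closed, convex, symmetric set. Fact A.3 and $\sum_ip_i\le1$ give

$$\log\frac1{\mathbb P(\mathcal E)}\le\frac{12\,T}{20000\,\tau}+O(1).$$

**Step 3: Causal transport.** Let $\mu$ be the standard Gaussian measure conditioned on $\mathcal E$. Its relative entropy with respect to the standard Gaussian measure is $\log(1/\mathbb P(\mathcal E))$.

Construct $\tilde\xi$ one coordinate at a time, by the Knothe–Rosenblatt coupling. Given $\tilde\xi_{<t}$, apply to $\xi_t$ the nondecreasing map onto the conditional law of coordinate $t$ under $\mu$. Then $\tilde\xi_t$ depends only on $\xi_0,\dots,\xi_t$, and $\tilde\xi\sim\mu$. In particular, $\tilde\xi\in\mathcal E$ almost surely, which proves (a) and (b).

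Fact A.4 and the chain rule for relative entropy give

$$\mathbb E|\tilde\xi-\xi|^2\le\frac{24\,T}{20000\,\tau}+O(1).$$

Thus $\mathbb E|\tilde\xi|^2=O(T)$. Since $G_0$ and $\tilde\xi-\xi$ are real, (B.3) yields

$$\mathbb E\|G_0(g*(\tilde\xi-\xi))\|^2\le\mathbb E\|G_0(\phi*(\tilde\xi-\xi))\|^2\le\frac{48\,T}{20000}+O(1).$$

This is at most $T/400$ for large $T$. ∎

### B.6 Proof of Theorem 4.1

By (2.2), only the last inequality needs proof. Recall the normalization $S=m$.

Fix the atoms of Lemma 4.6. Put $g_j=\operatorname{Re}\phi_j$ and $D_j=D(g_j)\ge1/100$. Each $g_j$ is hidden, because $G_3$ is real. Take horizons $T\to\infty$ and policies $\pi_T$ with $\mathcal C_T(\pi_T)\to V$. Below, $O(\cdot)$ and $o(\cdot)$ refer to this limit, with the plant and atoms fixed.

**Step 1: The attack.** Let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\mathbb R^T$, independent of the seed. Shape each $\xi_j$ using Lemma 4.7 for $\phi_j$, with $\varepsilon=1/N$. With $M=43c_0$, set

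$$w=\frac1M\sum_jg_j*\tilde\xi_j\in\ell^2(\mathbb Z),\qquad x_0=X(w).$$

By Lemmas 4.6 and 4.7, $x_0$ and the restriction of $w$ to $[0,T)$ form an admissible attack almost surely. Play this attack against $\pi_T$, and extend the resulting $v$ by zero outside $[0,T)$.

Consider the two-sided solution of (4.1) driven by $w$ and $v$. Its innovation is

$$\iota=\frac1M\sum_j(G_3g_j)*\tilde\xi_j. \tag{B.5}$$

This vanishes at negative times. The two-sided solution therefore has $\hat x_0=0$ and $\tilde x_0=X(w)=x_0$, so it agrees with the actual trajectory on $[0,T)$. Let $\bar z=G_1w+G_2v$ be its output. Then

$$\mathbb E\sum_{t=0}^{T-1}|\bar z_t|^2\le T\,\mathcal C_T(\pi_T).$$

By (B.3) and Lemma 4.7(c), $\mathbb E\|w\|^2=O(T)$. On $[0,T)$ we have $v_t=u_t+K_c(x_t-\tilde x_t)$. Since $Q,R^u>0$, this gives $\mathbb E\|v\|^2=O(T)$. Hence $\mathbb E\|\bar z\|^2=O(T)$.

**Step 2: A test signal that the policy cannot affect.** Let $\chi_j$ be the component of $G_1g_j$ orthogonal to $G_2H^2$. It is real, and $G_2^*\chi_j$ vanishes at nonnegative times. Since $(G_0-G_1)g_j\in G_2H^2$,

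$$\langle G_0g_j,\chi_j\rangle=\|\chi_j\|^2=D_j.$$

Define $Z=\sum_j\chi_j*\xi_j$, using the *unshaped* noise. Then $\mathbb E\|Z\|^2=T\sum_jD_j$.

Write $\bar z=G_0w+G_2v'$, where $v'=v-\Theta_0\iota$. By (B.5) and the causality of the shaping, $v'_t$ depends only on the seed and on the $\xi_{j,s}$ with $s\le t$. Therefore

$$\mathbb E\langle G_2v',Z\rangle=\sum_j\sum_{s=0}^{T-1}\mathbb E\Big[\xi_{j,s}\sum_{t<s}\big\langle v'_t,(G_2^*\chi_j)_{t-s}\big\rangle\Big]=0.$$

**Step 3: The remaining correlation.** In $\mathbb E\langle G_0w,Z\rangle$, terms with different indices $j$ vanish by independence and $\mathbb E\xi_j=0$. For the other terms, write $\tilde\xi_j=\xi_j+(\tilde\xi_j-\xi_j)$. Lemma 4.7(c) and the Cauchy–Schwarz inequality give

$$\mathbb E\langle\bar z,Z\rangle\ge\frac1M\sum_j\Big(TD_j-\sqrt{T/400}\,\sqrt{TD_j}\Big)\ge\frac T{2M}\sum_jD_j,$$

where the last step uses $\sqrt{D_j}\ge1/10$.

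By dominated convergence,

$$\mathbb E\sum_{t\notin[0,T)}|Z_t|^2=\sum_j\sum_{r\in\mathbb Z}\min(|r|,T)\,|\chi_{j,r}|^2=o(T).$$

Since $\mathbb E\|\bar z\|^2=O(T)$, times outside $[0,T)$ contribute $o(T)$ to $\mathbb E\langle\bar z,Z\rangle$. Applying Cauchy–Schwarz on $[0,T)$ now yields

$$\sqrt{T\,\mathcal C_T(\pi_T)}\ \sqrt{T\sum_jD_j}\ \ge\ \frac T{2M}\sum_jD_j-o(T).$$

Letting $T\to\infty$ and using $S=m$, we obtain

$$V\ge\frac{\sum_jD_j}{4M^2}\ge\frac N{400M^2}\ge\frac{S}{400M^2\sqrt{2m\log(2m)}} .$$

This proves the theorem with $c=400\sqrt2\,(43c_0)^2$. ∎
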